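# Three squares suffice: finding Matching Pennies or Coordination in two-player games

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a finite two-player game in which each player has at least two strategies surviving iterated strict dominance by pure strategies. Biggar and Shames showed that each survivor belongs to a $2\times2$ subgame whose response graph becomes that of Matching Pennies or Coordination once ties are suitably broken. We give a short, direct proof. It names at most three candidate subgames, and one use of transitivity shows that they cannot all fail. Ties need no separate treatment, and the two kinds of subgame are never distinguished. The original statement assumes only that the game is not dominance-solvable. That is equivalent to our assumption for games without ties, but an example shows that it is insufficient in general.

## 1 Introduction

How much of a game can be seen in its smallest subgames? The question goes back to Shapley [1], who proved that a zero-sum game has a saddle point if all of its $2\times2$ subgames do. For general two-player games the corresponding claim about pure Nash equilibria fails, and Boros, Elbassioni, Gurvich, Makino and Oudalov [2] determined which types of $2\times2$ subgame can be forbidden to restore it.

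Dominance behaves better. Answering a conjecture of Kukushkin, the same authors report that a two-player game without ties is dominance-solvable if all of its $2\times2$ subgames are [3]. Gurvich [4, Section 2.6] describes related criteria for games with ties, under a non-strict notion of dominance. Such statements place an obstruction to solvability *somewhere* in the game. Biggar and Shames [5, Theorem 5.1] proved more: provided both players retain a choice after iterated dominance, an obstruction passes through *every* surviving strategy. In the language of response graphs, surveyed in [6], the obstructions are weak forms of Matching Pennies and Coordination.

A small example, the MP-CO game of [5], suggests how to find them.

| | $h$ | $k$ |
|---|---|---|
| $a$ | 3, 1 | 1, 0 |
| $c$ | 2, 0 | 2, 1 |
| $b$ | 1, 1 | 3, 0 |

**Table 1.** A game with no dominated strategy.

Suppose we want a $2\times2$ subgame that contains column $h$ and has no dominated strategy. The best and worst replies to $h$ are $a$ and $b$, and column $k$ reverses their order, so we try $\{a,b\}\times\{h,k\}$. This fails, because player 2 prefers $h$ in both rows. But $h$ does not dominate $k$ in the whole game, so some other row must disagree. Here that row is $c$, and substituting it for $a$ or $b$ repairs the subgame. We shall see that **one repair is always enough**.

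### 1.1 Contributions

We give a simpler proof of the theorem of Biggar and Shames, for every surviving strategy and with ties allowed (Theorem 4.1). The only earlier proof we know of this strategy-by-strategy statement is the original one, and we owe our opening move to it: take a best and a worst reply to the given strategy, and a column in which the first fails to beat the second.

From there, the proof in [5] argues by contradiction. It sets aside two kinds of tie and splits into two mirror-image cases. In each case it makes two passes over the rows, forcing arcs first by excluding Matching Pennies and then by excluding Coordination. We replace these steps with the choice of one more row and one use of transitivity. The only other ingredient is a description of the two graphs by a single condition (Lemma 3.1). No earlier result is assumed.

We assume that each player has at least two surviving strategies. The proof in [5] also relies on this, and the statement printed there is false without it (Example 4.3).

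As by-products, we locate the subgame in an $n\times m$ game without dominated strategies, for $n,m\ge2$, using $O(n+m)$ comparisons (Corollary 5.1). We also recover the theorem of [5] on generic games that share a response graph with both a zero-sum game and a potential game (Corollary 5.2). Proofs are collected in Appendix A.

## 2 Preliminaries

A *game* consists of finite non-empty sets $S_1,S_2$ and payoff functions $u_1,u_2:S_1\times S_2\to\mathbb R$. We call player 1's strategies *rows*, player 2's strategies *columns*, and the elements of $S_1\times S_2$ *profiles*. Restricting to subsets of the rows and columns gives a *subgame*. A *square* is a subgame with exactly two rows and two columns.

A row $s$ *dominates* a row $t$ *on* a set $K$ of columns if $u_1(s,k)>u_1(t,k)$ for all $k\in K$. For fixed $K$ this relation is transitive. When $K$ contains all the columns, we say simply that $s$ dominates $t$. Dominance between columns is defined in the same way using $u_2$. *Iterated dominance* deletes dominated strategies one at a time until none is left, and the remaining strategies *survive*. A game is *dominance-solvable* if exactly one profile remains.

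The *response graph* has the profiles as its nodes. It has an arc $p\to q$ when $p$ and $q$ differ only in the strategy of player $i$ and $u_i(q)\ge u_i(p)$. A tie therefore gives arcs in both directions, and we *orient* it by keeping one of the two. A game with no such ties is *generic*.

## 3 Graphs from Squares

Draw the response graph of a square with its profiles arranged as in the payoff table. The two vertical sides then belong to player 1, and the two horizontal sides to player 2. The graph is *Matching Pennies* (MP) if its four arcs all run the same way round. It is *Coordination* (CO) if they run alternately clockwise and anticlockwise.

```
    o ----> o            o <---- o
    ^       |            ^       |
    |       v            |       v
    o <---- o            o ----> o
        MP                   CO
```

**Figure 1.** In both graphs, opposite sides point in opposite directions.

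Following [5], a square is a *weak form* of MP or CO if its ties, if any, can be oriented to give that graph. For generic squares, the next fact is part of the classification in [5, Section 3]. It remains true with ties.

**Lemma 3.1.** *A square is a weak form of MP or CO if and only if, regarded as a game of its own, it has no dominated strategy.*

## 4 The Sufficiency of Three Squares

**Theorem 4.1** (Biggar and Shames). *Suppose that each player in a finite two-player game has at least two strategies surviving iterated dominance. Then each surviving strategy belongs to a square of surviving strategies that is a weak form of MP or CO.*

Figure 2 shows the idea of the proof.

```
    best reply to h      (a,h) <------ (a,k)
                           ^             :
                           |             :
    third row            (c,h) ------> (c,k)
                           ^             :
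                           |             :
    worst reply to h     (b,h) <------ (b,k)
```

**Figure 2.** Choose $k$ so that $a$ does not dominate $b$ on $\{h,k\}$. If the outer square has a dominated column, insert a row $c$ in which that dominance fails. Neither inner square has a dominated column. They cannot both have a dominated row, since $a$ would then dominate $b$ on $\{h,k\}$ by way of $c$.

The hypothesis says just that the surviving subgame is large enough to contain a square, so it is also necessary for the conclusion. In [5] the hypothesis is worded as failure of dominance-solvability. The two conditions differ only in a degenerate situation.

**Lemma 4.2.** *If one player has exactly one surviving strategy, then the other player is indifferent between all surviving profiles. In particular, a generic game satisfies the hypothesis of Theorem 4.1 if and only if it is not dominance-solvable.*

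**Example 4.3** (The degenerate case must be excluded). In a $2\times2$ game, give player 1 payoff $1$ throughout the top row and $0$ throughout the bottom row. Give player 2 payoff $0$ everywhere. Two profiles survive, so the game is not dominance-solvable. Yet its only square has a dominated row, so it is not a weak form of MP or CO.

The proof in [5] begins by asserting that both players retain at least two strategies. Theorem 4.1 thus covers every game to which that proof applies.

It is natural to ask whether the choice of a best and a worst reply could also be removed. The next example shows that dominance between this one pair can be the only thing that makes the conclusion fail.

**Example 4.4** (The extreme replies matter). Consider the following generic game.

| | $h$ | $k$ | $\ell$ |
|---|---|---|---|
| $a$ | 3, 0 | 2, 1 | 3, 2 |
| $c$ | 2, 0 | 3, 1 | 1, −1 |
| $b$ | 1, 0 | 1, −1 | 2, −2 |

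The only instance of dominance is that $a$, the best reply to $h$, dominates $b$, the worst. With columns $\{h,k\}$, the square on rows $\{a,c\}$ has a dominated column, and the other two squares have a dominated row. With columns $\{h,\ell\}$, the square on rows $\{c,b\}$ has a dominated column, and the other two have a dominated row. So $h$ lies in no weak form of MP or CO.

## 5 Applications

The proof of Theorem 4.1 is a procedure, and it can be run without first checking that no strategy is dominated. It reads only two rows and two columns of the payoff table.

**Corollary 5.1.** *Let $h$ be a column of an $n\times m$ game with $n,m\ge2$. Using $O(n+m)$ payoff comparisons, one can find either a dominated strategy, or a weak form of MP or CO containing $h$ and a best or worst reply to $h$.*

A game is *zero-sum* if $u_2=-u_1$. It is a *potential game* [7] if there is a function $\phi$ on profiles with $\phi(q)-\phi(p)=u_i(q)-u_i(p)$ whenever $p$ and $q$ differ only in the strategy of player $i$. The principal application of the theorem in [5] follows in a few lines, without the general characterisations of these two classes developed there.

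**Corollary 5.2** ([5, Corollary 5.3]). *If the response graph of a generic game is isomorphic both to that of a zero-sum game and to that of a potential game, then the game is dominance-solvable.*

## 6 Conclusions

Matching Pennies and Coordination have very different equilibria, but for this theorem only their common feature matters: their weak forms are exactly the squares with no dominated strategy. Once the theorem is put in those terms, it reduces to the transitivity of dominance on three rows and two columns. This also explains why the required square can be found without reading the whole game.

## A Proofs

**Lemma A.1** (Lemma 3.1). *A square is a weak form of MP or CO if and only if, regarded as a game of its own, it has no dominated strategy.*

*Proof.* A player has a dominated strategy exactly when that player's two sides are both untied and point in the same direction. So the square has no dominated strategy exactly when each player's two sides can be oriented in opposite directions, that is, both clockwise or both anticlockwise. These orientations are precisely MP, where the two players turn the same way, and CO, where they turn opposite ways. ∎

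**Theorem A.2** (Theorem 4.1). *Suppose that each player in a finite two-player game has at least two strategies surviving iterated dominance. Then each surviving strategy belongs to a square of surviving strategies that is a weak form of MP or CO.*

*Proof.* Restrict to the surviving subgame, in which no strategy is dominated. By symmetry, let the given strategy be a column $h$. By Lemma A.1, we need a square containing $h$ that has no dominated strategy.

Choose distinct rows $a$ and $b$ which respectively maximise and minimise $u_1(\cdot,h)$. Since $a$ does not dominate $b$, there is a column $k\ne h$ such that

$$a\text{ does not dominate }b\text{ on }\{h,k\}.\tag{$*$}$$

Because of column $h$, no row dominates $a$ on $\{h,k\}$, and $b$ dominates no row on $\{h,k\}$. So the square $\{a,b\}\times\{h,k\}$ has no dominated row. If it has no dominated column, we are done.

Otherwise one of $h,k$ is strictly better than the other for player 2 in both rows $a$ and $b$. It does not dominate the other in the whole game, so there is a third row $c$ in which it is not strictly better. Hence neither of the squares

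$$\{a,c\}\times\{h,k\},\qquad\{c,b\}\times\{h,k\}$$

has a dominated column. If both had a dominated row, then $a$ would dominate $c$ and $c$ would dominate $b$ on $\{h,k\}$, contradicting $(*)$ by transitivity. So one of them is the required square. ∎

**Lemma A.3** (Lemma 4.2). *If one player has exactly one surviving strategy, then the other player is indifferent between all surviving profiles. In particular, a generic game satisfies the hypothesis of Theorem 4.1 if and only if it is not dominance-solvable.*

*Proof.* Against a single strategy, any strictly better reply dominates a worse one, so all surviving replies are tied. In a generic game there is then only one surviving reply, and the game is dominance-solvable. Conversely, a dominance-solvable game leaves each player a single strategy. ∎

**Corollary A.4** (Corollary 5.1). *Let $h$ be a column of an $n\times m$ game with $n,m\ge2$. Using $O(n+m)$ payoff comparisons, one can find either a dominated strategy, or a weak form of MP or CO containing $h$ and a best or worst reply to $h$.*

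*Proof.* Follow the proof of Theorem A.2 in the given game. Finding $a$ and $b$ takes $O(n)$ comparisons. The search for $k$ takes $O(m)$, and if it fails then $a$ dominates $b$. The search for $c$, when needed, takes $O(n)$, and if it fails then one of $h,k$ dominates the other. If neither search fails, that proof shows that one of at most three squares is a weak form of MP or CO. Each contains $h$ and at least one of $a,b$, and each can be tested with a constant number of comparisons. ∎

**Corollary A.5** (Corollary 5.2). *If the response graph of a generic game is isomorphic both to that of a zero-sum game and to that of a potential game, then the game is dominance-solvable.*

*Proof.* Suppose not. Since there are no ties, Lemma A.3 and Theorem A.2 give an induced copy of MP or CO in the response graph, and hence in both isomorphic graphs.

In the potential game, $\phi$ would increase strictly all the way round a copy of MP, which is impossible.

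In the zero-sum game, consider an induced copy of CO. Its consecutive sides belong to different players, since three profiles in one row or column would be pairwise adjacent. We can therefore go round it following player 1's arcs forwards and player 2's arcs backwards. As $u_2=-u_1$, the payoff $u_1$ increases strictly at every step, which is again impossible. ∎
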